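# How Many Pairs Must Duel? Finding the Condorcet Matching Without a Round Robin

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration for dueling bandits (CPE-DB), introduced by Chen, Du, Huang and Zhao, a learner assigns candidates to positions by watching duels between candidates for the same position. We ask how many *distinct* pairs have to duel at all. With $\ell$ candidates and $\ell$ positions there are about $\ell^3/2$ pairs. For the Borda winner, nearly all of them can be necessary. For the Condorcet winner, we show that $\tilde O(\ell^{7/3})$ pairs suffice, and that $\tilde O(m+\ell^{7/3})$ suffice on any graph with $m$ edges. The bound assumes no transitivity and depends only polylogarithmically on the gap. It is optimal up to logarithmic factors on complete graphs with at least $\ell^{4/3}$ candidates. The proof combines price certificates for the winner with a packing argument for triangles in the plane. The result is information-theoretic, and we do not obtain polynomial running time.

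## 1. Introduction

In a dueling bandit problem (Yue et al., 2012), a learner sees only the outcomes of pairwise comparisons. A Condorcet winner, an option that beats all others, can be found without a round robin. Among $n$ options it survives any knockout tournament, so $n-1$ pairings suffice, however intransitive the other comparisons are.

Chen et al. (2020) extended dueling bandits to committees. A bipartite graph with $m$ edges records which of $n$ candidates can fill which of $\ell$ positions. Two matchings are compared by averaging the winning probabilities over the positions. Their algorithm CAR-Cond finds the Condorcet matching, and it begins by playing all $K$ pairs of candidates who compete for a common position. Their verification procedure needs only the $m-\ell$ pairs that involve the proposed winner. On the complete graph with $n=\ell$, these numbers are $\Theta(\ell^3)$ and $\Theta(\ell^2)$.

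This raises a question: *can the Condorcet matching be found while most pairs never meet?* The number of distinct pairs is the natural cost when arranging a new comparison is expensive and repeating it is cheap. When duels are deterministic, it is the entire cost.

A knockout does not work, because a loss eliminates nobody. Suppose that there are two candidates and two positions, and that one candidate wins at both positions by different margins. The Condorcet matching must still employ the loser. Whether a loss matters depends on the margins along alternating cycles through many other positions. Without transitivity, the margins against one opponent also say nothing about the margins against another.

We prove the following results.

1. For the Borda winner, every algorithm with error probability $\delta$ uses at least $(1-2\delta)K$ pairs in expectation on some instance with $n=\ell$ (Theorem 1).
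2. For the Condorcet winner, if the margins are integers of absolute value at most $W$, then $O(m\log m+\ell^{7/3}\log^3\ell\,\log^{4/3}(\ell W))$ margin queries suffice in expectation (Theorem 2). This is the main result. To our knowledge, no worst-case $o(\ell^3)$ bound was known for $n=\ell$ and polynomially bounded margins.
3. The same number of distinct pairs suffices for noisy duels with an unknown gap, up to polylogarithmic factors (Theorem 3). On complete graphs, $\Omega(m)$ pairs are necessary (Theorem 4).

### 1.1 Related Works

**Tournaments and saddlepoints.** Deciding whether a tournament has a Condorcet winner takes $2n-\lfloor\log_2 n\rfloor-2$ queries (Balasubramanian et al., 1997; Procaccia, 2008). Many other tournament solutions need $\Omega(n^2)$ (Dey, 2017). A strict saddlepoint of a matrix can also be found with linearly many queries (Bienstock et al., 1991), but our matrix has a row for every matching. Random elimination, in the style of Maiti et al. (2023a), does better: one compares a random surviving matching with all others at a cost of $m-\ell$ queries, and halves the survivors in expectation. This gives $O(m\ell\log n)$ queries, which exceeds $K$ when $n=\ell$.

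**Noisy comparisons.** For one position, the number of duels has been studied by Karnin (2016), Maiti et al. (2023b) and Saad et al. (2026). Sampling methods for zero-sum games (Grigoriadis and Khachiyan, 1995; Ito et al., 2025) can also avoid reading the whole matrix. These bounds grow polynomially with the inverse gaps or the inverse accuracy, so they say nothing about the number of pairs when the gaps are small.

**Matchings.** Our certificates are prices of the kind used for the assignment game by Shapley and Shubik (1971), who also combine price vectors by a coordinatewise maximum. Such dual certificates are standard for popular matchings (Kavitha et al., 2011; 2022), where the preferences are given in full. The query complexity of maximum matching has been studied in other models (Nisan, 2021; Blikstad et al., 2022; Mehra et al., 2026). Those problems have a fixed objective function, which the Condorcet problem lacks.

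**Bayesian analysis.** We pass from the worst case to a prior by the minimax principle (Yao, 1977) and charge queries to information gain, following Russo and Van Roy (2016) and Bubeck et al. (2015). Lattimore and Szepesvári (2019) use concave potentials other than entropy in such arguments. The main new ingredient here is Lemma 3.

## 2. Problem Formulation

The learner knows a bipartite graph $G$ with $n$ candidates, $\ell\ge2$ positions and $m$ edges. Let $C_j$ be the set of candidates adjacent to position $j$. Let $\mathcal M$ be the set of matchings that fill every position, which we assume is nonempty. We write $M(j)$ for the candidate that $M$ assigns to $j$.

A *pair* consists of a position $j$ and two distinct candidates in $C_j$, so there are $K=\sum_j\binom{|C_j|}{2}$ pairs. In a duel at $j$, candidate $c$ beats $w$ with probability $p_j(c,w)=1-p_j(w,c)$, independently of all other duels. The preference between two matchings is
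$$f(M,M')=\frac1\ell\sum_{j=1}^{\ell}p_j(M(j),M'(j)).$$

**Borda winner.** This is the matching $M$ that maximizes the average of $f(M,M')$ over $M'\in\mathcal M$. It is assumed to be unique.

**Condorcet winner.** This is a matching $M_*$ with $f(M_*,M)>1/2$ for every $M\ne M_*$. As in Chen et al. (2020), the inequality is strict. The *gap* is $\Delta=\min_{M\ne M_*}f(M_*,M)-1/2$.

**Margin queries.** We first remove the noise. An instance has *precision* $W\ge1$ if all the *margins*
$$A_j(c,w)=W\,(2p_j(c,w)-1)$$
are integers. A *query* reveals the margin of one pair. With $A(M,M')=\sum_jA_j(M(j),M'(j))$, the Condorcet condition reads $A(M_*,M)\ge1$ for all $M\neq M_*$.

To *scan* the edge $(j,c)$ is to query $A_j(c,w)$ for all $w\in C_j\setminus\{c\}$. Scanning the edges of $M$ takes $m-\ell$ queries and determines $A(M,M')$ for every $M'$. It therefore decides whether $M$ is the Condorcet winner, and we call it *verifying* $M$. An answer that is already known is never queried again.

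We write $\log$ for the binary logarithm and put $L=\log(\ell W)\ge1$. The notation $\tilde O$ hides factors polylogarithmic in $m$, $W$, $1/\Delta$ and $1/\delta$.

## 3. Pair Complexity for Borda Winner

The sample complexity bounds of Chen et al. (2020) are sums over edges for the Borda winner and sums over pairs for the Condorcet winner. When distinct pairs are counted, it is the Borda winner that requires a round robin.

**Theorem 1 (Borda lower bound).** *Let $G$ be complete with $n=\ell$. Suppose that an algorithm, using queries or duels, finds the Borda winner with probability at least $1-\delta$ on every instance of precision $2\ell+2$. Then on some such instance it uses at least $(1-2\delta)K$ distinct pairs in expectation.*

The proof, in Appendix B, gives an instance in which every single margin can change the winner.

## 4. Pair Complexity for Condorcet Winner

We first reduce to graphs of degree $O(\ell)$ with a known prior. We then show that an uncertain winner always leaves an informative query, and derive the algorithm. Noisy duels and the lower bound come last. All proofs are in Appendix C.

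### 4.1 Reduction to Short Lists and a Known Prior

At position $j$, the candidate $M_*(j)$ beats everyone whom $M_*$ leaves unmatched. This allows us to shorten long lists.

**Lemma 1 (Screening).** *With $O(m\log m)$ queries, a randomized procedure either aborts or returns a subgraph in which $|C_j|\le8\ell$ for all $j$. If a Condorcet winner exists, then with probability at least $1-1/m$ it returns a subgraph containing that winner.*

Until Theorem 2, we assume $|C_j|\le 8\ell$. There are finitely many instances of precision $W$ with a Condorcet winner. By the minimax theorem, it suffices to give a good deterministic algorithm for each prior on them.

Let $\pi$ be the posterior given the answers so far, and let $x_{jc}=\Pr_\pi[M_*(j)=c]$.

**Definition 1 (Spread).** The spread of $\pi$ is $\Phi=\sum_j\Phi_j$, where
$$\Phi_j=\sum_{c\in C_j}\big(x_{jc}^{2/3}-x_{jc}\big).$$

The spread is zero exactly when the winner is known. By concavity, it is at most $\ell(8\ell)^{1/3}=2\ell^{4/3}$.

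### 4.2 Certificates and Conflicts

If candidates are handicapped by suitable prices, the winner beats every rival at every position. Put $R=\ell(\ell W+1)$.

**Lemma 2 (Certificates).** *To every instance of precision $W$ with Condorcet winner $M$, one can assign prices $y\in\{0,\dots,R\}^n$ with the following properties.*

1. *Candidates unmatched in $M$ have price $0$.*
2. *If $c=M(j)$ and $w\in C_j\setminus\{c\}$, then $\ell A_j(c,w)>y_c-y_w$.*
3. *Given the answers from scanning a set $F$ of edges, $(M,y)$ is determined by the list of triples $(j,M(j),y_{M(j)})$ with $(j,M(j))\notin F$.*

We call $Z=(M,y)$ the *certificate* of the instance. By part 3, it has low entropy once most edges of the winner have been scanned.

**Definition 2 (Conflict).** Certificates $(M,y)$ and $(M',y')$ *conflict* at position $j$ if $c=M(j)$ and $w=M'(j)$ are distinct and
$$y_c-y_w\ \ge\ y'_c-y'_w .$$
Let $\gamma$ be the expected number of positions at which two independent draws from $\pi$ conflict.

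This relation is symmetric. At a conflict, no value of $A_j(c,w)$ is consistent with both certificates. Two certificates with different matchings may have just one conflict even when they differ at every position. The next lemma shows that this cannot be typical of a widely spread distribution.

**Lemma 3 (Spread forces conflicts).** *There is an absolute constant $k_1$ such that, for every $\pi$,*
$$\gamma\ \ge\ \frac{\sum_j\Phi_j^3}{k_1\,\ell L\log^3\ell}.$$

The proof takes three certificates and shifts their prices against each other. The possible shifts form a plane. For a given shift, each candidate follows the certificate that prices it highest. Some positions are then left vacant, but no more of them than there are conflicts. On the other hand, a position where the certificates disagree without conflict is vacant on a whole triangle of shifts. A large spread forces many of these triangles to overlap.

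Conflicts, in turn, point to useful queries. For a query $Q$ with answer $X$, let $I(Q)$ be the mutual information between $X$ and $Z$ under $\pi$, in nats. Let $J(Q)$ be the expected decrease of $\Phi$ when $X$ is revealed.

**Lemma 4 (Conflicts are informative).** *Let $Q$ be the query for $A_j(c,w)$, and let $(M,y)$ and $(M',y')$ be independent draws from $\pi$. Then*
$$\Pr\big[M(j)=c,\ M'(j)=w,\ \text{conflict at }j\big]\ \le\ 2x_{jc}\,I(Q)+6x_{jc}^{1/3}x_{jw}\,J(Q).$$

### 4.3 Query Algorithm: Scan-Cond

Let $k_2\ge8$ be an absolute constant with $128k_1/k_2^{3/2}\le2^{-3/2}$, and set
$$r=k_2\,\ell^{1/3}L^{4/3}\log^2\ell,\qquad T=\ell^2r.$$
Algorithm 1 scans the edges that are likely to belong to the winner. It queries any other pair only when the answer is sufficiently informative.

> **Algorithm 1: Scan-Cond**
>
> **Input:** a graph with $|C_j|\le8\ell$, the precision $W$, and a prior. The posterior is updated after every query.
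>
> 1. While $\Phi>1/\ell$, run the following *phase*. Let $\Phi_0$ be the current spread, and fix
> $$\tau=\Big(\frac{\Phi_0}{\ell r}\Big)^{3/2},\qquad \mu=\tau^{1/3}\Phi_0,\qquad \theta=\frac{\mu L}{T}.$$
> Repeatedly apply the first applicable rule below. The phase ends when none applies.
>    - (a) Scan an unscanned edge with $x_{jc}\ge\tau$.
>    - (b) Make a query with $I(Q)\ge\theta$.
>    - (c) Make a query with $J(Q)\ge\Phi_0/T$.
> 2. Give each position its most probable candidate. If this is a matching and passes verification, return it.
> 3. Otherwise, or if an answer of probability zero is ever received, query all pairs and return the winner.

**Lemma 5 (One phase).** *Each phase makes $O(T)$ queries in expectation and always ends with $\Phi\le\Phi_0/2$.*

Lemmas 1 and 5 and the minimax theorem give the main result, which involves no prior.

**Theorem 2 (Condorcet upper bound).** *For every $G$ and $W$, there is a randomized algorithm that, on any instance of precision $W$, returns the Condorcet winner or correctly reports that none exists. Whenever a winner exists, its expected number of queries is at most*
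$$N(W):=k_3\Big(m\log m+\ell^{7/3}\log^3\ell\,\log^{4/3}(\ell W)\Big),$$
*where $k_3$ is an absolute constant.*

On the complete graph with $n=\ell$, the algorithm reads only a fraction $\tilde O(\ell^{-2/3})$ of the margins. Stopping it after $8N(W)$ queries also decides whether a Condorcet winner exists, with one-sided error at most $1/8$.

### 4.4 Extension to Noisy Duels

To simulate a query, we play its pair $W$ times and report wins minus losses. Since $N(W)$ is polylogarithmic in $W$, a small gap requires many repetitions but few additional pairs.

**Theorem 3 (Noisy duels).** *Let $|\mathcal M|\ge2$ and $\delta\in(0,1/4]$. There is an algorithm that, without knowing $\Delta$, returns the Condorcet winner with probability at least $1-\delta$ whenever one exists. With $U=\Delta^{-2}\ln(K/(\delta\Delta))$, it uses*
$$O\big(N(U)\log U\big)=\tilde O\big(m+\ell^{7/3}\big)$$
*distinct pairs in expectation, and $O(N(U)\,U)$ duels in expectation.*

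The gain is in the number of pairs. We do not claim an improvement in the total number of duels.

### 4.5 Lower Bound

**Theorem 4 (Condorcet lower bound).** *Let $G$ be complete with $n\ge\max\{\ell,15\}$. Suppose that an algorithm, using queries or duels, finds the Condorcet winner with probability at least $3/4$ on every instance of precision $1$ that has one. Then on some such instance it uses $\Omega(m)$ distinct pairs in expectation.*

For complete graphs with $n\ge\ell^{4/3}$, the answer to our question is therefore $\tilde\Theta(m)$: finding the winner takes about as many pairs as verifying it. For $n=\ell$, the exponent lies between $2$ and $7/3$.

## 5. Conclusion and Future Work

On dense graphs, the Condorcet matching can be identified while almost all pairs remain unplayed. The Borda matching cannot, in the worst case.

Three questions remain open. The first is whether $\tilde O(\ell^2)$ pairs suffice when $n=\ell$. Our proof of Lemma 3 needs two samples to make an unlikely choice at the same position, and this appears to be the main loss. The second is whether the dependence on $W$ can be removed. The third is whether a subcubic bound is possible in polynomial time, since our algorithm maintains a posterior on exponentially many instances and obtains its randomization from the minimax theorem.

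# Appendix

## A. Preliminaries

We use the following standard facts.

**Hoeffding's inequality.** The mean of $g$ independent variables in $[0,1]$ deviates from its expectation by at least $\varepsilon$ with probability at most $2e^{-2g\varepsilon^2}$.

**Ville's inequality.** A nonnegative martingale that starts at $x$ reaches a value of at least $\tau$ with probability at most $x/\tau$.

**Counting steps.** Let $(Y_t)$ be a nonnegative supermartingale with a bounded number of steps. Suppose that certain steps, selected on the basis of the past, have conditional expected decrease at least $\theta$. By telescoping, the expected number of these steps is at most $\mathbb EY_0/\theta$.

**Posteriors.** When the instance is drawn from the prior, posterior probabilities are martingales. By concavity, $\Phi$ and the posterior entropy $H(Z)$ are nonnegative supermartingales. A query $Q$ decreases them in expectation by $J(Q)$ and $I(Q)$, respectively.

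We also use the elementary bounds
$$x^{2/3}\le2(x^{2/3}-x)\quad\text{for }0\le x\le\tfrac18,\qquad\quad x\le4(x^{2/3}-x)\quad\text{for }0\le x\le\tfrac12.\tag{1}$$

## B. Omitted Proofs in Section 3

**Proof of Theorem 1.** On the complete graph, a uniformly random matching gives each position a uniformly random candidate. The Borda winner therefore maximizes the score $\sum_j\sum_wA_j(M(j),w)$.

Number the candidates $1,\dots,\ell$. In the base instance, let $A_j(j,w)=1=-A_j(w,j)$ for $w\ne j$, and let all other margins be $0$. A permutation that moves $d$ points has score $\ell(\ell-1)-\ell d$. The identity is thus the unique winner.

Take any pair $\{c,w\}$ at any position $j$, named so that $c\ne j$. Change only its margin, setting $A_j(c,w)=2\ell+2$. All matchings with $M(j)=c$ gain the same amount, which is at least $2\ell+2$, and no other matching gains. The transposition of $j$ and $c$ becomes the unique winner.

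The runs on the two instances can be coupled to agree until this pair is used. On the base instance, the algorithm therefore outputs the identity without using the pair with probability at most $\delta$. So it uses the pair with probability at least $1-2\delta$. Summing over the pairs proves the theorem. ∎

## C. Omitted Proofs in Section 4

### C.1 Proof of Lemma 1

Let $g=\lceil32\ln(10m^2)\rceil$. For each position $j$, start with $S=C_j$ and repeat the following while $|S|>8\ell$. Test each $c\in S$ against $g$ independent uniform opponents from $S$, and keep $c$ if at least $3/4$ of these margins are positive. If more than $4/5$ of $S$ is kept, abort. Otherwise replace $S$ by the kept set.

The sets shrink geometrically, so there are at most $5m$ tests and $5mg$ queries. By Hoeffding's inequality, with probability at least $1-1/m$ every empirical fraction is within $1/8$ of the true fraction. Assume that this happens.

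The candidate $M_*(j)$ has positive margin against every $w\in C_j$ that is unmatched in $M_*$, since substituting $w$ at $j$ gives another matching. It therefore beats at least $7/8$ of $S$ and is kept.

Every kept candidate beats at least $5/8$ of $S$. The average candidate beats at most half of $S$, so at most $4/5$ of $S$ is kept. Hence the procedure does not abort. ∎

### C.2 Proof of Lemma 2

Form a digraph on the candidates. For $c=M(j)$ and $w\in C_j\setminus\{c\}$, include an arc $c\to w$ of length $\ell A_j(c,w)-1$. Unmatched candidates have no outgoing arcs, so simple paths and cycles have at most $\ell$ arcs.

Consider a simple cycle, or a nonempty simple path that ends at an unmatched candidate. For each of its arcs, replace the tail by the head at the corresponding position. This gives a matching $M'\ne M$. Since $A(M,M')\ge1$, the cycle or path has length at least $\ell-\ell=0$. Every simple path has length at least $-R$.

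Define the *cost* of a walk as its length, plus $R$ if its last vertex is matched. Let $y_c$ be the minimum cost of a walk from $c$, allowing the walk with no arcs. Every walk decomposes into a simple path and simple cycles, so the minimum exists and is a nonnegative integer.

The walk with no arcs shows that $y_c\le R$, and that $y_c=0$ if $c$ is unmatched. This gives part 1. Prepending an arc to an optimal walk gives $y_c\le\ell A_j(c,w)-1+y_w$, which is part 2.

For part 3, take two instances with the same answers on $F$ and the same list. Let their winners be $M$ and $M'$. At each position where these differ, both edges lie in $F$. Thus $A(M,M')$ has the same value in both instances. If $M\ne M'$, this value would be both positive and negative. So $M=M'$.

The listed candidates have the same prices in both instances. The arcs leaving any other candidate have the same lengths in both. For an unlisted candidate, the price is the minimum of two kinds of quantities:

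- the cost of a walk that avoids the listed candidates;
- the length of a walk up to its first listed candidate, plus the price of that candidate.

All of these agree in the two instances. ∎

### C.3 Proof of Lemma 3

Fix three certificates $Z_a=(M_a,y^a)$ for $a\in\{0,1,2\}$. Let $\Gamma$ be the number of conflicts, summed over all positions and over the three choices of two certificates.

For a point $t=(t_1,t_2)\in\mathbb R^2$, put $t_0=0$. Say that $a$ *claims* candidate $c$ at $t$ if
$$y^a_c-t_a\ge y^b_c-t_b\quad\text{for all }b.$$
Say that position $j$ is *vacant* at $t$ if there is no $a$ that claims $M_a(j)$.

**Lemma 6 (Few vacancies).** *At every $t$, at most $\Gamma$ positions are vacant.*

*Proof.* Let $a^*$ minimize $t_a$. Give each candidate one *owner* among the indices that claim it, choosing $a^*$ whenever possible. Let $n_j$ be the number of indices $a$ that own $M_a(j)$.

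Let $c$ be matched in $M_{a^*}$. If its owner is $a\ne a^*$, then
$$y^a_c>y^{a^*}_c+t_a-t_{a^*}\ge0,$$
so $c$ is matched in $M_a$ by Lemma 2(1). Thus each of the $\ell$ candidates of $M_{a^*}$ is matched in its owner's matching. It follows that $\sum_jn_j\ge\ell$.

Suppose that $a\ne b$ own $c=M_a(j)$ and $w=M_b(j)$, respectively. Then $c\ne w$, since each candidate has one owner. Moreover,
$$y^a_c-y^b_c\ \ge\ t_a-t_b\ \ge\ y^a_w-y^b_w,$$
so $Z_a$ and $Z_b$ conflict at $j$. Hence $\sum_j\binom{n_j}2\le\Gamma$.

Every vacant position has $n_j=0$, and
$$\#\{j:n_j=0\}=\ell-\sum_jn_j+\sum_j\max\{n_j-1,0\}\le\Gamma.\qquad∎$$

Associate with each candidate the point
$$D(c)=(D_1(c),D_2(c)),\qquad D_a(c)=y^a_c-y^0_c.$$
For a position $j$, write $c_a=M_a(j)$ and $\alpha_{ab}=y^a_{c_a}-y^b_{c_a}$. Define
$$\kappa^+=\alpha_{01}+\alpha_{12}+\alpha_{20},\qquad\kappa^-=\alpha_{10}+\alpha_{21}+\alpha_{02},\qquad\sigma_j=\max\{-\kappa^+,-\kappa^-\}.$$
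The number $\sigma_j$ is an integer, is at most $3R$, and does not depend on the order of the three certificates.

**Lemma 7 (Vacant triangles).** *Suppose that no two of the three certificates conflict at $j$. Then:*

1. *$\sigma_j\ge0$, and $\sigma_j>0$ unless $c_0=c_1=c_2$.*
2. *$|D_1(c_2)-D_1(c_0)|\le\sigma_j$.*
3. *If $\sigma_j>0$, then $j$ is vacant throughout an open triangle of area $\sigma_j^2/2$. All points of this triangle are within $2\sigma_j$ of $D(c_0)$ in the maximum norm.*

*Proof.* Put $\xi_{ab}=-\alpha_{ab}-\alpha_{ba}$. This is zero if $c_a=c_b$. Otherwise it is positive, because there is no conflict. Part 1 follows from
$$\xi_{01}+\xi_{12}+\xi_{02}=-\kappa^+-\kappa^-\le2\sigma_j.$$

For part 2, we have
$$D_1(c_2)-D_1(c_0)=\alpha_{20}-\alpha_{21}+\alpha_{01}=\kappa^++\xi_{12}=-\kappa^--\xi_{01}-\xi_{02}.$$
The third expression is at least $-\sigma_j$, and the fourth is at most $\sigma_j$.

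For part 3, exchanging the indices $1$ and $2$ exchanges $\kappa^+$ with $\kappa^-$ and swaps the two coordinates of the plane. So we may assume $\sigma_j=-\kappa^+$. The three numbers
$$u_0=t_0-t_1-\alpha_{01},\qquad u_1=t_1-t_2-\alpha_{12},\qquad u_2=t_2-t_0-\alpha_{20}$$
sum to $\sigma_j$. If $u_a>0$, then $a$ does not claim $c_a$. So $j$ is vacant wherever all three are positive. We have
$$t_1=D_1(c_0)-u_0,\qquad t_2=D_2(c_0)-\xi_{02}+u_2,\qquad0\le\xi_{02}\le2\sigma_j.$$
This region is therefore a right triangle with legs of length $\sigma_j$, located as stated. ∎

We now give each position a weight $V_j$ that depends on the three certificates.

- If two of the certificates conflict at $j$, let $V_j=8\ell$.
- If there is no conflict at $j$ and $\sigma_j=0$, let $V_j=0$.
- Otherwise call $j$ *active*, and let $V_j$ be the number of $w\in C_j$ with $\|D(w)-D(M_0(j))\|_\infty\le\sigma_j$.

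**Lemma 8 (Packing).** *We have $\sum_jV_j=O(\ell L\,\Gamma)$.*

*Proof.* Say that an active position $j$ is *near* a point $z$ if $\|z-D(M_0(j))\|_\infty\le\sigma_j$.

Consider the positions near $z$ with $2^i\le\sigma_j<2^{i+1}$. Their triangles each have area at least $4^i/2$, and they lie in the square of side $12\cdot2^i$ centered at $z$. By Lemma 6, no point belongs to more than $\Gamma$ of them. Comparing areas shows that there are at most $288\,\Gamma$ such positions. Since $1\le\sigma_j\le3R$, only $O(L)$ values of $i$ occur. Thus $O(L\Gamma)$ positions are near any given point.

At most $3\ell$ candidates are matched in one of the three matchings. Each such $w$ is counted only at positions near $D(w)$, for a total of $O(\ell L\Gamma)$.

All other candidates have $D(w)=(0,0)$ by Lemma 2(1). Together they contribute at most $8\ell$ to each position near the origin, again for a total of $O(\ell L\Gamma)$.

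Finally, the positions with a conflict contribute at most $8\ell\Gamma$. ∎

**Lemma 9 (Expected weight).** *Let $Z_0,Z_1,Z_2$ be independent draws from $\pi$. Fix $j$, and let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the numbers $x_{jc}$ in decreasing order. For every $2\le d\le|C_j|$,*
$$\mathbb EV_j\ge d^3x_{(d)}^2/4.$$

*Proof.* We may assume $x_{(d)}>0$. Let $B$ be the set of the $d$ most probable candidates at $j$, and let
$$\pi'=\frac1d\sum_{c\in B}\pi(\,\cdot\mid M_*(j)=c).$$
Then $\pi\ge d\,x_{(d)}\,\pi'$ pointwise. Write $\mathbb E'$ for the expectation when $Z_0\sim\pi$ and $Z_1,Z_2\sim\pi'$ are independent. Since $V_j\ge0$, we have $\mathbb EV_j\ge(d\,x_{(d)})^2\,\mathbb E'V_j$. It suffices to prove $\mathbb E'V_j\ge d/4$.

Work under this second law. Let $\eta$ be the probability that two of $Z_0,Z_1,Z_2$ conflict at $j$. Draw one more independent certificate $Z_3\sim\pi'$, and put $c_3=M_3(j)$. Let $\mathcal E$ be the event that no two of the four certificates conflict at $j$ and that $c_1,c_2,c_3$ are not all equal.

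The triples with indices $012$, $013$ and $023$ have the same law, and any two of the four certificates lie together in one of them. Also, $c_1,c_2,c_3$ are independent and uniform on $B$. Hence
$$\Pr[\mathcal E]\ge1-3\eta-d^{-2}\ge\tfrac34-3\eta.$$

Let $\sigma^{012},\sigma^{013},\sigma^{023}$ be the values of $\sigma_j$ for these three triples. On $\mathcal E$, their maximum is positive by Lemma 7(1). Both $\mathcal E$ and the joint law are invariant under permutations of $Z_1,Z_2,Z_3$. So with probability at least $1/4-\eta$, the event $\mathcal E$ holds and $\sigma^{012}$ attains the maximum.

In that case $j$ is active for $(Z_0,Z_1,Z_2)$. Applying Lemma 7(2) to $(Z_0,Z_1,Z_3)$ and to $(Z_0,Z_2,Z_3)$ gives
$$|D_1(c_3)-D_1(c_0)|\le\sigma^{013}\le\sigma^{012},\qquad|D_2(c_3)-D_2(c_0)|\le\sigma^{023}\le\sigma^{012}.$$
Thus $c_3$ is one of the candidates counted by $V_j$.

Since $c_3$ is uniform on $B$ and independent of $(Z_0,Z_1,Z_2)$, the active case contributes at least $d(1/4-\eta)$ to $\mathbb E'V_j$. The conflict case contributes $8\ell\eta\ge d\eta$. The sum is at least $d/4$. ∎

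**Completing the proof of Lemma 3.** Lemma 9 gives $x_{(d)}^{2/3}\le(4\,\mathbb EV_j)^{1/3}/d$ for $d\ge2$. Since $x_{(1)}^{2/3}\le1=\sum_dx_{(d)}$,
$$\Phi_j\le\sum_{d\ge2}x_{(d)}^{2/3}\le(4\,\mathbb EV_j)^{1/3}\ln(8\ell).$$
Cube this inequality and sum over $j$. By Lemma 8 and $\mathbb E\Gamma=3\gamma$, we obtain $\sum_j\Phi_j^3=O(\gamma\,\ell L\log^3\ell)$. ∎

### C.4 Proof of Lemma 4

We may assume $x_{jc},x_{jw}>0$. Let $X=A_j(c,w)$. Let $\nu$ be its law under $\pi$, and let $\nu_c$ be its law given $M_*(j)=c$. Put
$$h^2=\sum_v\Big(\sqrt{\nu(v)}-\sqrt{\nu_c(v)}\Big)^2.$$

For a certificate $Z'=(M',y')$ with $M'(j)=w$, define the set of answers
$$E(Z')=\{v:\ \ell v\ge y'_c-y'_w\}.$$
By Lemma 2(2), every instance with certificate $Z'$ has $X\notin E(Z')$. The relative entropy of the law of $X$ given that certificate, with respect to $\nu$, is therefore at least $-\ln(1-\nu(E(Z')))\ge\nu(E(Z'))$. Mutual information is the average of these relative entropies over all certificates, so
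$$\mathbb E\big[\mathbf 1\{M'(j)=w\}\,\nu(E(Z'))\big]\le I(Q).\tag{2}$$

Now suppose that an instance has a certificate $(M,y)$ with $M(j)=c$ that conflicts with $Z'$ at $j$. Then $\ell X>y_c-y_w\ge y'_c-y'_w$, so $X\in E(Z')$. The pointwise inequality $b\le2a+2(\sqrt b-\sqrt a)^2$ gives $\nu_c(E)\le2\nu(E)+2h^2$ for every set $E$. By (2), the probability in the lemma is at most
$$x_{jc}\,\mathbb E\big[\mathbf 1\{M'(j)=w\}\,\nu_c(E(Z'))\big]\le2x_{jc}I(Q)+2x_{jc}x_{jw}h^2.\tag{3}$$

It remains to bound $h^2$. After the answer $v$, the number $x_{jc}$ becomes $x_{jc}\nu_c(v)/\nu(v)$. The AM–GM inequality gives $a^{1/3}b^{2/3}\le(b+2\sqrt{ab})/3$, and $\sum_v\sqrt{\nu(v)\nu_c(v)}=1-h^2/2$. So the expected new value of $x_{jc}^{2/3}$ is
$$x_{jc}^{2/3}\sum_v\nu(v)^{1/3}\nu_c(v)^{2/3}\le x_{jc}^{2/3}\Big(1-\frac{h^2}3\Big).$$
The linear part of $\Phi$ is constant, and its other terms do not increase in expectation by Jensen's inequality. Hence $J(Q)\ge x_{jc}^{2/3}h^2/3$. Substituting this into (3) proves the lemma. ∎

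### C.5 Proof of Lemma 5

Condition on the history at the start of the phase. Since $\Phi_0\le2\ell^{4/3}$ and $r\ge8\ell^{1/3}$, we have $\tau\le1/8$. The phase terminates, because each edge is scanned at most once and a query with a known answer has $I=J=0$.

**Cost of rule (a).** Consider an edge with probability $x$ at the start of the phase. By Ville's inequality, it is scanned during the phase with probability at most $\min\{1,x/\tau\}\le(x/\tau)^{2/3}$. At most $8\ell$ edges have $x>1/8$. Applying (1) to the others, the expected number of scans is at most
$$8\ell+2\Phi_0/\tau^{2/3}=8\ell+2\ell r.$$
A scan costs at most $8\ell$ queries, so the expected cost is $O(T)$.

**Cost of rule (b).** Let $\pi_1$ be the posterior at the first moment in the phase when rule (a) does not apply. Rule (b) is not used earlier in the phase. At that moment every unscanned edge has $x_{jc}<\tau$.

Let $\lambda$ be the expected number of unscanned edges of the winner under $\pi_1$. By (1),
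$$\lambda\le\tau^{1/3}\sum_{(j,c):\,x_{jc}<\tau}x_{jc}^{2/3}\le2\tau^{1/3}\,\Phi(\pi_1).$$
Since $\Phi$ is a supermartingale, $\mathbb E\lambda\le2\mu$.

For a certificate $Z=(M,y)$, let $Y_j=\bot$ if the edge $(j,M(j))$ has been scanned, and let $Y_j=(M(j),y_{M(j)})$ otherwise. By Lemma 2(3), the variables $Y_1,\dots,Y_\ell$ determine $Z$ under $\pi_1$. Each takes at most $\Lambda=8\ell(R+1)$ values other than $\bot$.

Put $\varepsilon=\mu/\ell$. Compare the law of $Y_j$ with the weights $1/(1+\varepsilon)$ on $\bot$ and $\varepsilon/(\Lambda(1+\varepsilon))$ on each other value. Gibbs' inequality gives
$$H(Y_j)\le\varepsilon+\Pr[Y_j\ne\bot]\ln(\Lambda/\varepsilon).$$
Summing over $j$, the entropy under $\pi_1$ satisfies $H(Z)\le\mu+\lambda\ln(\Lambda\ell/\mu)$.

Since $\Phi_0>1/\ell$, we have $\mu=\Phi_0^{3/2}/\sqrt{\ell r}\ge\ell^{-2}r^{-1/2}$. The logarithm is therefore at most $O(L)$, and $\mathbb EH(Z)=O(\mu L)$. By the counting fact in Appendix A, rule (b) is used $O(\mu L/\theta)=O(T)$ times in expectation.

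**Cost of rule (c).** The same fact, applied to $\Phi$, shows that this rule is used at most $T$ times in expectation.

**The spread is halved.** From now on, all quantities refer to the posterior at the end of the phase. A pair containing an edge of probability at least $\tau$ has been queried. It has $I=J=0$, so by Lemma 4 it contributes no conflicts.

Name the candidates of any other pair so that $x_{jc}\le x_{jw}<\tau$. Since rules (b) and (c) do not apply, the probability in Lemma 4 is at most
$$2x_{jc}\theta+6x_{jc}^{1/3}x_{jw}\frac{\Phi_0}T\ \le\ \Big(2\theta+\frac{6\mu}T\Big)x_{jc}^{1/3}x_{jw}^{2/3}\ \le\ 8\theta\,x_{jc}^{1/3}x_{jw}^{2/3}.$$
By the symmetry of conflicts, the event with the two draws exchanged has the same probability.

Over the candidates with $x_{jc}<\tau$, inequality (1) gives $\sum_cx_{jc}^{2/3}\le2\Phi_j$. Cauchy–Schwarz then gives $\sum_cx_{jc}^{1/3}\le\sqrt{16\ell\Phi_j}$. Writing $\Psi=\sum_j\Phi_j^{3/2}$, we obtain
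$$\gamma\le16\theta\sum_j\sqrt{16\ell\Phi_j}\cdot2\Phi_j=128\,\theta\sqrt\ell\,\Psi.$$

In the other direction, Lemma 3 and Cauchy–Schwarz give
$$\gamma\ge\frac{\Psi^2}{k_1\ell^2L\log^3\ell}.$$
Hence $\Psi\le128k_1\theta\,\ell^{5/2}L\log^3\ell$.

By convexity, $\Phi^{3/2}\le\sqrt\ell\,\Psi$. Substituting $\theta=L\Phi_0^{3/2}/(\ell^{5/2}r^{3/2})$ yields
$$\Big(\frac\Phi{\Phi_0}\Big)^{3/2}\le\frac{128k_1\sqrt\ell\,L^2\log^3\ell}{r^{3/2}}=\frac{128k_1}{k_2^{3/2}}\le2^{-3/2}.\qquad∎$$

### C.6 Proof of Theorem 2

**Short lists and a known prior.** The spread starts at no more than $2\ell^{4/3}$ and is halved in each phase. There are therefore $O(\log\ell)$ phases, with total expected cost $O(T\log\ell)$.

In step 2 of Scan-Cond, every candidate not chosen for a position has probability at most $1/2$ there. By (1) and a union bound, the guess is wrong with probability at most $4\Phi\le4/\ell$. Verification costs at most $8\ell^2$ queries, and step 3 costs at most $32\ell^3$. These steps add $O(\ell^2)$ to the expectation. The total is
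$$O(T\log\ell)=O\big(\ell^{7/3}L^{4/3}\log^3\ell\big).\tag{4}$$

**Removing the prior.** Consider the following finite zero-sum game. One player chooses an instance of precision $W$ with a Condorcet winner. The other chooses a deterministic decision tree that repeats no query and is correct on all such instances. The payoff is the number of queries.

For every prior, Scan-Cond is such a tree, and its expected cost is bounded by (4). By the minimax theorem, one distribution on trees satisfies (4) on every instance.

**General graphs.** Run the procedure of Lemma 1. On the resulting subgraph, run a tree drawn independently from the distribution above, and verify its output in $G$. If the screening aborts, if no matching is produced, or if verification fails, query all pairs. The answer is always correct.

Suppose that $M_*$ exists. If the subgraph contains $M_*$, then $M_*$ is its Condorcet winner and (4) applies. The remaining event has probability at most $1/m$ and costs at most $K\le m^2$ queries. Adding the costs of screening and verification gives the bound $N(W)$. ∎

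### C.7 Proof of Theorem 3

For epochs $q=1,2,\dots$, put
$$W_q=2^q,\qquad\varepsilon_q=\sqrt{\frac{\ln(4Kq^2/\delta)}{2W_q}}.$$
Let $\hat A_j(c,w)$ be the number of wins minus the number of losses of $c$ in $W_q$ fresh duels against $w$ at $j$. These numbers form an instance of precision $W_q$. We may regard them as drawn in advance, although the duels of a pair are played only if that pair is queried.

Run the algorithm of Theorem 2 on $\hat A$ for at most $8N(W_q)$ queries. If it returns a matching $\hat M$, then all edges of $\hat M$ have been scanned. Output $\hat M$ if
$$\frac{\hat A(\hat M,M)}{2\ell W_q}>\varepsilon_q\quad\text{for all }M\ne\hat M.$$
In every other case, move to the next epoch.

**Correctness.** Call epoch $q$ *accurate* if all $K$ empirical winning frequencies are within $\varepsilon_q$ of their means. By Hoeffding's inequality, this fails with probability at most $\delta/(2q^2)$. In an accurate epoch,
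$$\Big|\frac{\hat A(M,M')}{2\ell W_q}-\Big(f(M,M')-\frac12\Big)\Big|\le\varepsilon_q\quad\text{for all }M,M',$$
so any output is $M_*$. The error probability is at most $\sum_q\delta/(2q^2)<\delta$.

**Cost.** There is $q_0$ with $2^{q_0}=O(U)$ such that $2\varepsilon_q<\Delta$ for all $q\ge q_0$. In an accurate epoch $q\ge q_0$, the matching $M_*$ is the Condorcet winner of $\hat A$ and passes the output test. By Markov's inequality, it is found within the query limit with probability at least $7/8$.

Each epoch $q\ge q_0$ therefore stops the algorithm with conditional probability at least $(7/8)^2>3/4$. So epoch $q_0+i$ is reached with probability at most $4^{-i}$.

Epoch $q$ uses at most $8N(2^q)$ pairs and $8\cdot2^qN(2^q)$ duels. Moreover, $N(2^{q_0+i})\le(1+i)^{4/3}N(2^{q_0})$. Summing over the epochs gives $O(q_0N(2^{q_0}))$ pairs and $O(2^{q_0}N(2^{q_0}))$ duels in expectation. ∎

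### C.8 Proof of Theorem 4

A query allows one to simulate any number of duels of its pair, so it suffices to consider queries. Choose $M\in\mathcal M$ uniformly at random. Set $A_j(M(j),w)=1=-A_j(w,M(j))$ for $w\ne M(j)$, and set all other margins to $0$. Then $M$ is the Condorcet winner.

Each query can be answered by two tests of the form "is $M(j)=c$?". If no test is repeated, at most $\ell$ answers are positive.

Let $t=\lfloor n\ell/15\rfloor\ge\ell$, and fix the algorithm's random choices. The number of different outputs it can produce within $t$ tests is at most
$$\sum_{i\le\ell}\binom ti\le(et/\ell)^\ell.$$
There are $n!/(n-\ell)!\ge(n/e)^\ell$ matchings. The probability of stopping correctly within $t$ tests is therefore at most $(e^2/15)^\ell<1/4$.

An algorithm that succeeds with probability at least $3/4$ must thus make more than $t/2$ queries with probability at least $1/2$. Since $m=n\ell$, its expected number of queries on some instance is $\Omega(m)$. ∎
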